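# Augmented Lagrangian method for lifted circular conic programs: sharp lower bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The augmented Lagrangian method (ALM) can handle a circular conic constraint directly, or after the constraint is rewritten with linear, second-order and semidefinite constraints. We determine the exact cost of rewriting for the problem of projecting onto a circular cone of half-aperture $\theta$. Let $\omega=\max\{\tan\theta,\cot\theta\}$. Consider any linear reformulation of this kind, of any size, in which multipliers and subproblem minimizers exist. We prove that the worst-case local convergence ratio of ALM is at least $1/(1+(\chi-1)/\omega^2)$, where $\chi$ is the worst-case condition number of the subproblems under the best fixed preconditioner. The classical diagonal scaling attains this value. The direct method attains $1/\chi$, which no such reformulation can beat even if arbitrary pointed cones are allowed. For the alternating direction method of multipliers with fixed parameters, the unavoidable loss has exact order $\omega$. The lower bounds extend to every proper cone, with a factor that exceeds one exactly when the cone is not self-dual.

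**KEYWORDS** Circular cone; augmented Lagrangian method; cone lift; condition number; lower bound

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 90C22; 65K10

## 1. Introduction

For $\theta\in(0,\frac\pi2)$ and $s\ge2$, let $\mathcal L_\theta:=\{(p_1,p_2)\in\mathbb R\times\mathbb R^{s-1}:\|p_2\|\le p_1\tan\theta\}$. A nonlinear circular conic program has the form

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G^j(x)\in\mathcal L_{\theta_j},\ j=1,\dots,J.$$

Lu, Ma, Xue and Chen [1] analysed ALM for such programs under constraint nondegeneracy and the strong second-order sufficient condition. For a large penalty parameter $\tau$, each step reduces the multiplier error locally by a factor $O(1/\tau)$ [1, Theorem 4.4]. The generalized Hessians of the subproblem are uniformly positive definite [1, Theorem 3.11] and have norm $O(\tau)$. Speed in the outer loop is thus paid for by ill-conditioning in the inner one.

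The matrix $S_\theta:=\operatorname{diag}(\tan\theta,I_{s-1})$ maps $\mathcal L_\theta$ onto the second-order cone $\mathcal K^s=\mathcal L_{\pi/4}$ [2]. It is argued in [1], partly on numerical grounds, that this transformation should be avoided. But $S_\theta$ is only one reformulation. One may also add variables and redundant constraints, use semidefinite blocks, and weight each block separately. Can some reformulation improve the trade-off in [1]? Can one built from the usual self-dual cones at least match it?

To pose these questions precisely, call $(P,A,K)$ a *lift* of a proper cone $\mathcal C\subset\mathbb R^s$ if $P$ and $A$ are matrices, $K$ is a pointed closed convex cone, and

$$\mathcal C=\{Px: Ax\in K\}.$$

The lift is *standard* if $K$ is a product of zero cones, half-lines, second-order cones and positive semidefinite cones. Its size is unrestricted. We test lifts on the projection problem

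$$(\mathrm Q_a)\qquad \min\ \tfrac12\|Px-a\|^2\quad\text{s.t.}\quad Ax\in K.$$

The direct formulation $(I,I,\mathcal L_\theta)$ of this problem satisfies the assumptions of [1] for every $a$.

Earlier rate results concern one formulation at a time. This holds for the $O(1/\tau)$ estimates in [3,4], for the ALM results under weaker hypotheses in [5,6], and for the recent analysis of splitting methods in [7]. The closest work is that of Giselsson and Boyd [8]. They give tight rates for the alternating direction method of multipliers (ADMM) when the constraint matrix is surjective, and optimize these rates over rescalings of that matrix. General lifts fall outside their setting.

The theory of lifts mostly bounds their size [9,10], and practical advantages of unlifted formulations are reported in [11]. Freund and Vera [12] relate the condition number of a given conic system to the geometry of its feasible set. Bondar and Vavasis [13] show that the Ben-Tal–Nemirovski approximation of the disk has large circuit imbalance, and conjecture the same for all polyhedral approximations. We know of no earlier lower bound on the rate of ALM or ADMM that covers all lifts of a circular cone.

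Put $\omega_\theta:=\max\{\tan\theta,\cot\theta\}$. Let $q$ be the worst-case local ratio of ALM on $(\mathrm Q_a)$. Let $\chi$ be the condition number of the subproblems, uniform in $a$ and minimized over preconditioners. For lifts of $\mathcal L_\theta$ in which multipliers and subproblem minimizers exist, we prove the following.

(a) Every lift has $q\ge1/\chi$, and the direct formulation attains equality. So no lift improves the trade-off in [1].

(b) Every standard lift has $q\ge(1+(\chi-1)/\omega_\theta^2)^{-1}$, and $S_\theta$ attains equality. So extra variables and semidefinite blocks recover none of the loss caused by $S_\theta$.

(c) On every standard lift, ADMM with fixed parameters needs at least $\omega_\theta/2$ iterations, in the worst case, to halve its distance to the Karush–Kuhn–Tucker (KKT) set. With $S_\theta$, at most $3\omega_\theta$ iterations are needed. With the direct formulation, three suffice.

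For example, at $\theta=1^\circ$ the direct ALM achieves $q=\frac12$ with $\chi=2$, whereas every standard lift needs $\chi>3283$.

Section 2 introduces the constants that we attach to cones and lifts. Section 3 proves the key inequality between them, and Section 4 converts it into convergence rates. Section 5 discusses the scope of the results.

### 1.1. Notations

Norms are Euclidean, and symmetric matrices carry the trace inner product. A cone is *proper* if it is closed, convex and pointed and has interior points. We write $K^*$ for the dual cone, $\Pi_K$ for the projection onto $K$, and $\|x\|_H^2:=x^THx$. The augmented Lagrangian of $(\mathrm Q_a)$ is

$$\mathfrak L_\tau(x,\Gamma;a):=\tfrac12\|Px-a\|^2+\tfrac1{2\tau}\left(\|\Pi_{K^*}(\Gamma-\tau Ax)\|^2-\|\Gamma\|^2\right).$$

Set $p_a:=\Pi_{\mathcal C}(a)$ and $y_a:=\Pi_{\mathcal C^*}(-a)$. By Moreau's theorem [14], $a=p_a-y_a$ is the unique way to write $a$ as a difference of orthogonal elements of $\mathcal C$ and $\mathcal C^*$. We use the convention $1/\infty=0$.

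## 2. Preliminaries

### 2.1. Two constants of a cone

The first constant measures how far the represented cone is from self-duality. The second describes the cone $K$ used in the lift. They are versions of the classical notions of normality and regularity in ordered normed spaces [15,16].

**Definition 2.1 (Deviation from self-duality):** For a proper cone $\mathcal C$, let

$$\beta(\mathcal C):=\sup\left\{\frac{\|p-p'\|}{\|p+p'\|}:p,p'\in\mathcal C,\ p+p'\ne0\right\},\qquad \omega(\mathcal C):=\max\{\beta(\mathcal C),\beta(\mathcal C^*)\}.$$

**Lemma 2.2:** *We have $\omega(\mathcal C)\ge1$, with equality if and only if $\mathcal C=\mathcal C^*$. Moreover, $\omega(\mathcal L_\theta)=\omega_\theta$.*

**Proof:** Taking $p'=0$ gives $\beta(\mathcal C)\ge1$. Equality means that $\langle p,p'\rangle\ge0$ on $\mathcal C$, that is, $\mathcal C\subset\mathcal C^*$. Applying this to $\mathcal C^*$ as well proves the first claim.

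The points $(1,\pm v\tan\theta)$ with $\|v\|=1$ give $\beta(\mathcal L_\theta)\ge\tan\theta$. Since $\mathcal K^s$ is self-dual, $\|S_\theta(p-p')\|\le\|S_\theta(p+p')\|$ for $p,p'\in\mathcal L_\theta$. Hence $\beta(\mathcal L_\theta)\le\|S_\theta\|\|S_\theta^{-1}\|=\omega_\theta$. The same two bounds for $\mathcal L_\theta^*=\mathcal L_{\pi/2-\theta}$ finish the proof. ■

**Definition 2.3 (Regular cones):** Let $\gamma\ge1$. A closed convex cone $K$ is *$\gamma$-regular* if the following holds for both $Q=K$ and $Q=K^*$. Whenever $F=Q\cap z^\perp$ with $z\in Q^*$ and $\delta\in F-F$, there is a vector $t$ with

$$t+\delta\in F,\qquad t-\delta\in F,\qquad\|t\|\le\gamma\|\delta\|.$$

**Lemma 2.4:** *Products of $\gamma$-regular cones are $\gamma$-regular. The cone of a standard lift is $1$-regular, and $\mathcal L_\phi$ is $\omega_\phi$-regular.*

**Proof:** For a product, $F$ is a product of sets of the same form, so $t$ can be chosen block by block. For a zero cone or its dual, $F$ is a subspace and $t=0$ works.

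For the other standard blocks, $F$ is $\{0\}$, a ray, a second-order cone, or an isometric copy of a semidefinite cone. In each case $F$ is self-dual in its span. Moreau's theorem gives $\delta=\delta_+-\delta_-$ with orthogonal $\delta_\pm\in F$, and $t:=\delta_++\delta_-$ works with $\|t\|=\|\delta\|$.

For $Q=\mathcal L_\phi$, the set $F$ is $\{0\}$, a ray, or $Q$. In the last case, apply the preceding construction to $S_\phi\delta$ in $\mathcal K^s$ and pull the result back. This gives $\|t\|\le\omega_\phi\|\delta\|$. The dual cone is covered because $\omega_{\pi/2-\phi}=\omega_\phi$. ■

### 2.2. Slack sets and multiplier sets

Fix a lift $(P,A,K)$ of a proper cone $\mathcal C$, and note that $P$ is onto. Define

$$U(p):=\{Ax: Px=p,\ Ax\in K\},\qquad\Lambda(y):=\{\Gamma\in K^*:A^T\Gamma=P^Ty\}.$$

The graph of $U$ is the intersection of a subspace with $\mathbb R^s\times K$. Thus the graphs of both $U$ and $\Lambda$ are closed convex cones. They satisfy

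$$\langle u,\Gamma\rangle=\langle p,y\rangle\qquad\text{for all }u\in U(p),\ \Gamma\in\Lambda(y).\tag{1}$$

The set $U(p)$ is nonempty exactly when $p\in\mathcal C$. By (1), $\Lambda(y)$ is empty unless $y\in\mathcal C^*$. By (1) and Moreau's theorem, $(x,\Gamma)$ is a KKT point of $(\mathrm Q_a)$ if and only if $Px=p_a$, $Ax\in K$ and $\Gamma\in\Lambda(y_a)$. We assume throughout:

**(A1)** Every problem $(\mathrm Q_a)$ has a KKT point. Equivalently, $\Lambda(y)\ne\emptyset$ for all $y\in\mathcal C^*$.

This holds under Slater's condition and whenever $K$ is polyhedral. Slacks and multipliers need not be unique or bounded.

Fix any $p_*\in\operatorname{int}\mathcal C$ and $y_*\in\operatorname{int}\mathcal C^*$, and define the *primal and dual moduli*

$$\kappa_P:=\sup_{\substack{p\ne p_*\\ u\in U(p)}}\frac{\operatorname{dist}(u,U(p_*))}{\|p-p_*\|},\qquad\kappa_D:=\sup_{\substack{y\ne y_*\\ \Gamma\in\Lambda(y)}}\frac{\operatorname{dist}(\Gamma,\Lambda(y_*))}{\|y-y_*\|}.$$

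By (1) and (A1), distinct points have disjoint images under $U$, and likewise under $\Lambda$. Hence both moduli lie in $(0,\infty]$.

Finally, put

$$\Omega:=\max\{1,\omega(\mathcal C)/\gamma\}\quad\text{if $K$ is $\gamma$-regular},$$

and $\Omega:=1$ if no regularity is assumed. For a standard lift of $\mathcal L_\theta$ we take $\gamma=1$, so that $\Omega=\omega_\theta$.

**Example 2.1 (Diagonal lifts):** Let $\phi$ lie between $\theta$ and $\pi/4$, endpoints included. Take $P=I$, $A=S_\phi^{-1}S_\theta$, $K=\mathcal L_\phi$ and $\gamma=\omega_\phi$. This is a lift of $\mathcal L_\theta$. The extreme singular values $\sigma_-\le\sigma_+$ of $A$ satisfy

$$\sigma_+/\sigma_-=\omega_\theta/\omega_\phi=\Omega.$$

The case $\phi=\theta$ is the direct formulation, and $\phi=\pi/4$ is the classical scaling.

## 3. Properties of lifts and their augmented Lagrangians

Rescaling $A$ trades one modulus against the other. We show that their product cannot be small, and then relate $\kappa_P$ to the conditioning of the subproblems.

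**Lemma 3.1 (Passage to the origin):** *If $\kappa_D<\infty$, then $\operatorname{dist}(\Gamma,\Lambda(0))\le\kappa_D\|y\|$ for all $\Gamma\in\Lambda(y)$. The analogous statement holds for $U$ and $\kappa_P$.*

**Proof:** Take $\Gamma_*\in\Lambda(y_*)$ and $\varepsilon>0$. Since $\Gamma_*+\Gamma/\varepsilon\in\Lambda(y_*+y/\varepsilon)$, there is $\Gamma_\varepsilon\in\Lambda(y_*)$ with

$$\|\varepsilon\Gamma_*+\Gamma-\varepsilon\Gamma_\varepsilon\|\le\kappa_D\|y\|.$$

The points $\varepsilon\Gamma_\varepsilon\in\Lambda(\varepsilon y_*)$ therefore stay bounded as $\varepsilon\downarrow0$. Any cluster point lies in $\Lambda(0)$ and within $\kappa_D\|y\|$ of $\Gamma$. The proof for $U$ is identical. ■

**Theorem 3.2 (Product of the moduli):** *Every lift satisfying* (A1) *has $\kappa_P\kappa_D\ge\Omega$.*

**Proof:** We may assume that both moduli are finite. Choose $v\neq0$ so small that there exist $u\in U(p_*+v)$ and $\Gamma\in\Lambda(y_*+v)$. Let $\bar u$ and $\bar\Gamma$ be their projections onto $U(p_*)$ and $\Lambda(y_*)$. By (1),

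$$\|v\|^2=\langle u-\bar u,\Gamma-\bar\Gamma\rangle\le\kappa_P\kappa_D\|v\|^2.$$

Thus $\kappa_P\kappa_D\ge1$ for every $K$.

Now let $K$ be $\gamma$-regular. Take distinct $y^1,y^2\in\mathcal C^*$ and $\Gamma^i\in\Lambda(y^i)$, and put $v:=y^1-y^2$. Lemma 3.1 provides $z\in\Lambda(0)$ with

$$\|\Gamma^1+\Gamma^2-z\|\le\kappa_D\|y^1+y^2\|.$$

Choose $\varepsilon>0$ with $p_*+\varepsilon v\in\mathcal C$, and take $u\in U(p_*+\varepsilon v)$. Let $\bar u$ be its projection onto $U(p_*)$. Then $\delta:=u-\bar u$ satisfies $\|\delta\|\le\kappa_P\varepsilon\|v\|$.

By (1), both $u$ and $\bar u$ belong to $F:=K\cap z^\perp$. Hence there is $t$ with $t\pm\delta\in F$ and $\|t\|\le\gamma\|\delta\|$. In particular,

$$\langle t,z\rangle=0,\qquad\langle t-\delta,\Gamma^1\rangle\ge0,\qquad\langle t+\delta,\Gamma^2\rangle\ge0.$$

Together with (1), these relations give

$$\varepsilon\|v\|^2=\langle\delta,\Gamma^1-\Gamma^2\rangle\le\langle t,\Gamma^1+\Gamma^2-z\rangle\le\gamma\kappa_P\kappa_D\,\varepsilon\|v\|\,\|y^1+y^2\|.$$

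Therefore $\gamma\kappa_P\kappa_D\ge\beta(\mathcal C^*)$.

Every fact used here is unchanged when $(\mathcal C,K,U,p_*)$ is exchanged with $(\mathcal C^*,K^*,\Lambda,y_*)$. So $\gamma\kappa_P\kappa_D\ge\beta(\mathcal C)$ as well. ■

If $P=I$ and $A$ is invertible, then $\kappa_P\kappa_D=\|A\|\|A^{-1}\|$. The diagonal lifts therefore attain equality in Theorem 3.2. For other cones, auxiliary variables can beat every linear isomorphism onto a second-order cone by an unbounded factor, as the next result shows.

**Proposition 3.3 (Elliptic cones):** *Let $\mathcal E=\{p:\|Dp_2\|\le p_1\}$ with $D$ positive diagonal. Put $\alpha:=\max\{\|D\|,\|D^{-1}\|\}$ and $p_*=y_*=e:=(1,0,\dots,0)$.*

(a) *Every standard lift of $\mathcal E$ satisfying* (A1) *has $\kappa_P\kappa_D\ge\alpha$, and one of them has $\kappa_P\kappa_D\le3\alpha$.*

(b) *If $D=\operatorname{diag}(\alpha,1/\alpha)$, every lift $(I,A,\mathcal K^3)$ with $A$ invertible has $\kappa_P\kappa_D\ge\alpha^2$.*

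**Proof:** (a) For unit $v$ we have $(1,\pm D^{-1}v)\in\mathcal E$ and $(1,\pm Dv)\in\mathcal E^*$. Hence $\omega(\mathcal E)\ge\alpha$, and Theorem 3.2 gives the lower bound.

Split $p_2=(p',p'')$ and $D=\operatorname{diag}(D',D'')$ with $D'\succeq I$ and $D''\preceq I$. Introduce $t=(t',t'')\in\mathbb R^2$, and require each of

$$(p_1,t',t''),\qquad\alpha^{-1/2}(t',D'p'),\qquad\alpha^{1/2}(t'',D''p'')$$

to lie in a second-order cone. This is a strictly feasible lift of $\mathcal E$.

If $(p,t)$ is feasible, write $t=p_1\bar t$ with $\bar t\ge0$ and $\|\bar t\|\le1$. Then $(e,\bar t)$ is feasible and $\|t-\bar t\|\le|p_1-1|$. The squared distance between the two slacks is at most $(2+\alpha)|p_1-1|^2+\alpha\|p_2\|^2$. Hence $\kappa_P^2\le3\alpha$.

The elements of $\Lambda(y)$ are the triples

$$(y_1,-r',-r''),\qquad\alpha^{1/2}(r',(D')^{-1}y'),\qquad\alpha^{-1/2}(r'',(D'')^{-1}y'')$$

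that lie in the same cones. The same argument gives $\kappa_D^2\le3\alpha$.

(b) Let $E=\operatorname{diag}(1,-1,-1)$. The nonsingular indefinite forms $A^TEA$ and $\operatorname{diag}(1,-\alpha^2,-\alpha^{-2})$ have the same zero set, so they are proportional. Comparing condition numbers yields $\alpha^4\le(\|A\|\|A^{-1}\|)^2$. ■

We turn to the subproblems. Consider

$$\Phi(x):=\mathfrak L_\tau(x,0;p_*)=\tfrac12\|Px-p_*\|^2+\tfrac\tau2\operatorname{dist}^2(Ax,K).$$

Its minimum is zero, attained on $X_*:=\{x:Px=p_*,\ Ax\in K\}$. For a preconditioner $H\succ0$, let $L_H$ be the smallest and $\eta_H$ the largest number such that

$$P^TP+\tau A^TA\preceq L_HH,\qquad\Phi(x)\ge\tfrac{\eta_H}2\min_{\bar x\in X_*}\|x-\bar x\|_H^2\quad\text{for all }x.$$

Define the condition number $\chi_\tau:=\inf_{H\succ0}L_H/\eta_H$.

**Remark 3.1:** The generalized Hessians of $\mathfrak L_\tau$ in $x$ have the form $P^TP+\tau A^TWA$ with $0\preceq W\preceq I$, as in [1, Equation (13)]. The choice $W=I$ occurs at $x=0$ for any $\Gamma\in\operatorname{int}K^*$. So $L_H$ is the best smoothness constant valid for all subproblems.

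In place of strong convexity, we ask only for quadratic growth of the single function $\Phi$. Thus $\chi_\tau$ is at most the condition number $\chi$ of the introduction, and lower bounds stated with $\chi_\tau$ are stronger. For a diagonal lift, every subproblem is $1$-strongly convex, so

$$\chi_\tau\le\chi\le1+\tau\sigma_+^2.\tag{2}$$

**Lemma 3.4 (Conditioning of the subproblems):** *For every $\tau>0$, we have $\chi_\tau\ge1+\tau\kappa_P^2$.*

**Proof:** Let $Ax\in K$ and $p:=Px\ne p_*$. Let $\bar x\in X_*$ be nearest to $x$ in the $H$-norm. Then

$$\|p-p_*\|^2=2\Phi(x)\ge\eta_H\|x-\bar x\|_H^2\ge\frac{\eta_H}{L_H}\left(\|p-p_*\|^2+\tau\operatorname{dist}^2(Ax,U(p_*))\right).$$

Rearrange, and take the supremum over $x$ and the infimum over $H$. ■

## 4. Local convergence analysis

We use two kinds of data. For $a=p_*$ the constraint $p\in\mathcal C$ is inactive, and for $a=-y_*$ it holds $p$ at the vertex. The same contrast underlies the tightness example in [8].

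### 4.1. The augmented Lagrangian method

Given $\Gamma^0\in K^*$ and penalties $\tau_k>0$, ALM computes

$$x^{k+1}\in\operatorname*{argmin}_x\mathfrak L_{\tau_k}(x,\Gamma^k;a),\qquad\Gamma^{k+1}=\Pi_{K^*}(\Gamma^k-\tau_kAx^{k+1}).$$

In this subsection we assume that the method is well defined:

**(A2)** The subproblems have minimizers.

Write $p^k:=Px^k$ and $d_k:=\operatorname{dist}(\Gamma^k,\Lambda(y_a))$. We measure convergence in two ways:

$$q(\tau_0,\dots,\tau_{N-1}):=\lim_{\epsilon\downarrow0}\ \sup_{0<d_0\le\epsilon}\frac{d_N}{d_0},\qquad\varrho(\tau):=\lim_{\epsilon\downarrow0}\ \sup_{0<d_0\le\epsilon}\ \limsup_{k\to\infty}\|p^k-p_a\|^{1/k}.$$

The suprema are over $\Gamma^0$, and $\tau_k\equiv\tau$ in the second one. The number $q(\tau)$ corresponds to the ratio in [1, Theorem 4.4]. The number $\varrho(\tau)$ is the asymptotic rate in the original variable, so it does not depend on how lifted errors are measured.

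The first lemma is Rockafellar's proximal interpretation of ALM [17].

**Lemma 4.1 (One step):** *Put $y^{k+1}:=p^{k+1}-a$. Then $\Gamma^{k+1}\in\Lambda(y^{k+1})$, and every $\hat\Gamma\in\Lambda(\hat y)$ satisfies*

$$\langle\Gamma^{k+1}-\Gamma^k,\hat\Gamma-\Gamma^{k+1}\rangle+\tau_k\langle p^{k+1},\hat y-y^{k+1}\rangle\ge0.\tag{3}$$

**Proof:** Stationarity of $x^{k+1}$ reads $P^Ty^{k+1}=A^T\Gamma^{k+1}$. Hence $\langle Ax^{k+1},\hat\Gamma-\Gamma^{k+1}\rangle=\langle p^{k+1},\hat y-y^{k+1}\rangle$. With this identity, (3) is the variational inequality of the projection that defines $\Gamma^{k+1}$. ■

The next lemma shows that a run which starts slowly stays slow. It is in the spirit of the monotonicity of Rayleigh quotients along gradient flows and proximal schemes [18]. Here the solution set need not be a point or a subspace.

**Lemma 4.2 (Persistence of slow convergence):** *Let $a=-y_*$, $\Gamma^0\in\Lambda(y^0)$ and $r_k:=\|y^k-y_*\|$. Then $\|\Gamma^{k+1}-\Gamma^k\|\le\sqrt{\tau_k}\,r_k$, and for every $\nu>0$,*

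$$\nu d_{k+1}^2-r_{k+1}^2\ge(1+\tau_k\nu)^{-2}\,(\nu d_k^2-r_k^2).\tag{4}$$

**Proof:** Here $p_a=0$, $y_a=y_*$ and $p^{k+1}=y^{k+1}-y_*$. Applying $2\langle v,w-v\rangle\le\|w\|^2-\|v\|^2$ to both terms of (3) gives

$$\tau_kr_{k+1}^2+\|\Gamma^{k+1}-\Gamma^k\|^2\le\tau_k\|\hat y-y_*\|^2+\|\hat\Gamma-\Gamma^k\|^2.\tag{5}$$

The choice $\hat\Gamma=\Gamma^k$ proves the first claim.

Let $\lambda:=(1+\tau_k\nu)^{-1}$, and let $\bar\Gamma$ be the projection of $\Gamma^k$ onto $\Lambda(y_*)$. In (5), take

$$\hat\Gamma=\bar\Gamma+\lambda(\Gamma^k-\bar\Gamma),\qquad\hat y=y_*+\lambda(y^k-y_*).$$

Since $|d_k-d_{k+1}|\le\|\Gamma^{k+1}-\Gamma^k\|$, we obtain

$$\tau_kr_{k+1}^2+(d_k-d_{k+1})^2\le\tau_k\lambda^2r_k^2+(1-\lambda)^2d_k^2.$$

The function $d\mapsto\tau_k\nu d^2+(d_k-d)^2$ is minimized at $d=\lambda d_k$, so

$$\tau_k\nu d_{k+1}^2+(d_k-d_{k+1})^2\ge\tau_k\nu\lambda^2d_k^2+(1-\lambda)^2d_k^2.$$

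Subtracting the former inequality from the latter gives (4). ■

**Theorem 4.3 (Sharp lower bound for ALM):** *Let $(P,A,K)$ be a lift of a proper cone $\mathcal C$ satisfying* (A1) *and* (A2). *For every $a\in-\operatorname{int}\mathcal C^*$ and all positive penalties,*

$$q(\tau_0,\dots,\tau_{N-1})\ge\prod_{k=0}^{N-1}\left(1+\frac{\chi_{\tau_k}-1}{\Omega^2}\right)^{-1},\qquad\varrho(\tau)\ge\left(1+\frac{\chi_\tau-1}{\Omega^2}\right)^{-1}.\tag{6}$$

*For the diagonal lifts of $\mathcal L_\theta$, the reverse inequalities hold for every $a\in\mathbb R^s$.*

**Proof:** Take $y_*=-a$ and put $\mu:=\kappa_D^{-2}\in[0,\infty)$. Theorem 3.2 and Lemma 3.4 give

$$\tau\mu\le\tau\kappa_P^2/\Omega^2\le(\chi_\tau-1)/\Omega^2\qquad\text{for all }\tau>0.\tag{7}$$

By the definition of $\kappa_D$, we can choose $\Gamma^0\in\Lambda(y^0)$ with $r_0^2/d_0^2$ arbitrarily close to $\mu$. Moving $\Gamma^0$ towards its projection onto $\Lambda(y_*)$ scales $r_0$ and $d_0$ equally. So $d_0$ can be made arbitrarily small at the same time.

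Fix $\nu>\mu$. Since $r_N^2\ge\mu d_N^2$, iterating (4) yields

$$(\nu-\mu)\frac{d_N^2}{d_0^2}\ge\left(\nu-\frac{r_0^2}{d_0^2}\right)\prod_{k=0}^{N-1}(1+\tau_k\nu)^{-2}.$$

Let $r_0^2/d_0^2\to\mu$, and then $\nu\downarrow\mu$. Together with (7), this proves the first bound.

For the second bound, fix $\nu>\mu$ and choose $\Gamma^0$ as above with $r_0^2<\nu d_0^2$. By (4), $d_k\ge c\lambda^k$ for some $c>0$, where $\lambda=(1+\tau\nu)^{-1}$. Suppose that $r_k=O(\lambda_1^k)$ for some $\lambda_1\in(0,\lambda)$. By the first claim of Lemma 4.2, $\Gamma^k$ would converge with error $O(\lambda_1^k)$. Its limit would lie in $\Lambda(y_*)$, contradicting $d_k\ge c\lambda^k$. Since $r_k=\|p^k-p_a\|$ for $k\ge1$, we conclude that $\varrho(\tau)\ge\lambda$. Now let $\nu\downarrow\mu$ and use (7).

Finally, consider a diagonal lift and any $a$. Let $\Gamma_*:=A^{-T}y_a$ be the unique multiplier. We have $\langle p_a,y^{k+1}-y_a\rangle\ge0$ and $p^{k+1}-p_a=y^{k+1}-y_a$. So (3) with $\hat\Gamma=\Gamma_*$ gives

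$$d_kd_{k+1}-d_{k+1}^2\ge\tau_k\|y^{k+1}-y_a\|^2\ge\tau_k\sigma_-^2d_{k+1}^2.$$

Thus $d_{k+1}\le d_k/(1+\tau_k\sigma_-^2)$, and also $\|p^k-p_a\|\le\sigma_+d_k$ for $k\ge1$. By (2), $\tau\sigma_-^2\ge(\chi_\tau-1)/\Omega^2$. This proves the reverse inequalities. ■

Statements (a) and (b) of the introduction are the cases $\Omega=1$ and $\Omega=\omega_\theta$. The next corollary shows that varying the penalty does not remove the loss.

**Corollary 4.4:** *Consider a standard lift of $\mathcal L_\theta$ satisfying* (A1) *and* (A2), *and let $a\in-\operatorname{int}\mathcal L_\theta^*$.*

(a) *If $\chi_\tau\le1+\tau$ and $q(\tau)\le\rho/\tau$ for all large $\tau$, then $\rho\ge\omega_\theta^2$. The direct formulation has both properties with $\rho=1$.*

(b) *If $q(\tau_0,\dots,\tau_{N-1})\le\varepsilon$ with $0<\varepsilon<1$, then $\sum_{k<N}\sqrt{\chi_{\tau_k}}\ge\omega_\theta\log(1/\varepsilon)$.*

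**Proof:** For (a), inequality (6) gives $\rho\ge\tau/(1+\tau/\omega_\theta^2)$, and we let $\tau\to\infty$. For (b), take logarithms in (6) and use $\log(1+t)\le\sqrt t$. ■

### 4.2. The alternating direction variant

For ADMM, the subproblem is a linear system with a fixed matrix, and we can bound the number of iterations itself. Fix $\tau>0$ and $R\succeq0$, both independent of $a$. The method is

$$\begin{aligned}x^{k+1}&\in\operatorname*{argmin}_x\left\{\tfrac12\|Px-a\|^2-\langle\Gamma^k,Ax\rangle+\tfrac\tau2\|Ax-u^k\|^2+\tfrac12\|x-x^k\|_R^2\right\},\\u^{k+1}&=\Pi_K(Ax^{k+1}-\Gamma^k/\tau),\\\Gamma^{k+1}&=\Gamma^k-\tau(Ax^{k+1}-u^{k+1}).\end{aligned}$$

The minimizer exists because the objective is a convex quadratic that is bounded below. The choice $R=0$ gives classical ADMM, and other choices give its linearized versions.

For $\xi=(x,u,\Gamma)$, define the seminorm

$$\|\xi\|_M^2:=\|x\|_R^2+\tau\|u\|^2+\tau^{-1}\|\Gamma\|^2.$$

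Let $\Xi_a$ be the set of triples $(x,Ax,\Gamma)$ for which $(x,\Gamma)$ is a KKT point of $(\mathrm Q_a)$. We consider runs on $(\mathrm Q_a)$ that are warm-started at a point $\xi^0\in\Xi_b$ with $b\ne a$. Let $N_{1/2}$ be the least $N$, possibly infinite, such that every such run satisfies

$$\operatorname{dist}_M(\xi^N,\Xi_a)\le\tfrac12\operatorname{dist}_M(\xi^0,\Xi_a).$$

To measure the error in the original variable as well, let

$$T:=\sup\frac1{\|a-b\|}\sum_{k\ge1}\|p^k-p_a\|,$$

where the supremum is over the same runs.

We need the usual energy inequality for ADMM (see [19]), with the reference point taken from a possibly different problem.

**Lemma 4.5 (Energy inequality):** *Along every such run, for all $c\in\mathbb R^s$ and $\hat\xi\in\Xi_c$,*

$$\|\xi^{k+1}-\hat\xi\|_M^2-\|\xi^k-\hat\xi\|_M^2+\|\xi^{k+1}-\xi^k\|_M^2\le2\langle a-c,\,p^{k+1}-p_c\rangle-2\|p^{k+1}-p_c\|^2.\tag{8}$$

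**Proof:** Write $\Delta$ for the increment from step $k$ to step $k+1$. Stationarity of $x^{k+1}$ reads

$$P^T(p^{k+1}-a)-A^T\Gamma^{k+1}+\tau A^T\Delta u+R\Delta x=0.\tag{9}$$

Subtract $P^T(p_c-c)-A^T\hat\Gamma=0$ and take the inner product with $x^{k+1}-\hat x$. Using $A(x^{k+1}-\hat x)=u^{k+1}-\hat u-\Delta\Gamma/\tau$, we get

$$\begin{aligned}\langle\Delta\xi,\xi^{k+1}-\hat\xi\rangle_M={}&\langle a-c,p^{k+1}-p_c\rangle-\|p^{k+1}-p_c\|^2\\&+\langle\Gamma^{k+1}-\hat\Gamma,u^{k+1}-\hat u\rangle+\langle\Delta\Gamma,\Delta u\rangle.\end{aligned}$$

Each of $(\hat u,\hat\Gamma)$, $(u^k,\Gamma^k)$ and $(u^{k+1},\Gamma^{k+1})$ is an orthogonal pair in $K\times K^*$. Hence the last two terms are nonpositive. Twice the left-hand side equals the left-hand side of (8). ■

**Theorem 4.6 (Sharp order for ADMM):** *For every lift of a proper cone satisfying* (A1), *every $\tau>0$ and every $R\succeq0$,*

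$$\min\{N_{1/2},T\}\ge\Omega/2.$$

*For the diagonal lifts of $\mathcal L_\theta$ with $R=0$ and $\tau=1/(\sigma_-\sigma_+)$, we have $\max\{N_{1/2},T\}\le3\Omega$.*

**Proof:** *Lower bound.* Let $a$ and $b$ both lie in $\mathcal C$, or both lie in $-\mathcal C^*$. Put

$$B:=\tau\operatorname{dist}^2(u^0,U(p_a))+\tau^{-1}\operatorname{dist}^2(\Gamma^0,\Lambda(y_a)).$$

We claim that

$$B\le2\min\{N_{1/2},T\}\,\|a-b\|^2.\tag{10}$$

Apply (8) with $c=b$ and $\hat\xi=\xi^0$. Its right-hand side is at most $\frac12\|a-b\|^2$. It is also at most $2\|a-b\|\|p^{k+1}-p_a\|$. This is immediate when $p_a=p_b=0$. When $p_a=a$ and $p_b=b$, it follows because the right-hand side equals $2\langle a-b,a-p^{k+1}\rangle-2\|p^{k+1}-a\|^2$. Summing over $k$ gives

$$\|\xi^N-\xi^0\|_M^2\le\min\{N/2,\,2T\}\,\|a-b\|^2\qquad\text{for all }N.\tag{11}$$

If $N=N_{1/2}$ is finite, the triangle inequality gives

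$$\sqrt B\le\operatorname{dist}_M(\xi^0,\Xi_a)\le2\|\xi^N-\xi^0\|_M.$$

Hence $B\le2N_{1/2}\|a-b\|^2$ by (11).

Next, (8) with $c=a$ shows that $(u^k,\Gamma^k)$ is bounded, that $p^k\to p_a$, and that $\|\xi^{k+1}-\xi^k\|_M\to0$. In particular, $Ax^k-u^k\to0$. Let $(\bar u,\bar\Gamma)$ be a cluster point of $(u^k,\Gamma^k)$. The range of $x\mapsto(Px,Ax)$ is closed, so $\bar u\in U(p_a)$. Equation (9) gives $\bar\Gamma\in\Lambda(y_a)$. Passing to this cluster point in (11) yields $B\le2T\|a-b\|^2$, which proves (10).

We now use (10) twice. First take $a=p_*$ and $\Gamma^0=0$, and let $b\in\mathcal C$ and $u^0\in U(b)$ vary. This gives

$$\tau\kappa_P^2\le2\min\{N_{1/2},T\}.$$

Then take $a=-y_*$, $x^0=0$ and $u^0=0$, and let $b\in-\mathcal C^*$ and $\Gamma^0\in\Lambda(-b)$ vary. This gives

$$\tau^{-1}\kappa_D^2\le2\min\{N_{1/2},T\}.$$

Multiply the two inequalities and apply Theorem 3.2.

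*Upper bound.* We first rederive the contraction of [8] in this setting. Let $\xi_*=(x_*,u_*,\Gamma_*)$ be the unique element of $\Xi_a$, and put

$$\zeta_\pm^k:=(\Gamma^k-\Gamma_*)\pm\tau(u^k-u_*).$$

The iteration gives $x^{k+1}-x_*=(I+\tau A^TA)^{-1}A^T\zeta_+^k$, and therefore

$$\zeta_-^{k+1}=\tfrac12\zeta_-^k+\tfrac12V\zeta_+^k,\qquad V:=I-2\tau A(I+\tau A^TA)^{-1}A^T.$$

The eigenvalues of the symmetric matrix $V$ are $(1-\tau\sigma^2)/(1+\tau\sigma^2)$, where $\sigma$ ranges over the singular values of $A$. Since $\tau\sigma^2\in[1/\Omega,\Omega]$, we have $\|V\|\le(\Omega-1)/(\Omega+1)$. Also, $\langle\Gamma^k-\Gamma_*,u^k-u_*\rangle\le0$ implies

$$\|\zeta_+^k\|^2\le\tau\|\xi^k-\xi_*\|_M^2\le\|\zeta_-^k\|^2\le2\tau\|\xi^k-\xi_*\|_M^2.$$

So $\|\zeta_-^k\|$ contracts at each step by the factor $\Omega/(\Omega+1)\le2^{-1/\Omega}$, and

$$\|\xi^N-\xi_*\|_M\le\sqrt2\cdot2^{-N/\Omega}\,\|\xi^0-\xi_*\|_M.\tag{12}$$

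It follows that $N_{1/2}\le\lceil3\Omega/2\rceil\le3\Omega$.

Since $\langle p_a-p_b,y_a-y_b\rangle\le0$, the initial error satisfies

$$\|\xi^0-\xi_*\|_M^2\le\Omega\left(\|p_a-p_b\|^2+\|y_a-y_b\|^2\right)\le\Omega\|a-b\|^2.$$

Summing (8) with $c=a$ and using (12), we obtain

$$\sum_{k>N}\|p^k-p_a\|^2\le4^{-N/\Omega}\,\Omega\,\|a-b\|^2.$$

Split the indices $k\ge1$ into consecutive blocks of length $\lceil\Omega\rceil\le2\Omega$. The Cauchy–Schwarz inequality on each block gives

$$T\le\sum_{j\ge0}\sqrt{2\Omega}\cdot2^{-j}\sqrt\Omega=2\sqrt2\,\Omega<3\Omega.\qquad■$$

**Remark 4.1:** Theorems 4.3 and 4.6 also cover the following situations.

(a) Suppose that a lift of $\mathcal L_\theta$ may use the standard cones together with all circular cones $\mathcal L_\phi$ for which $\omega_\phi\le\gamma$, where $1\le\gamma\le\omega_\theta$. Then $\Omega=\omega_\theta/\gamma$, and a diagonal lift again attains (6). Hence no finite list of apertures gives a loss that is bounded over all $\theta$.

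(b) If $\mathcal L_{\theta_1}\subset\mathcal C\subset\mathcal L_{\theta_2}$, then $\omega(\mathcal C)\ge\max\{\tan\theta_1,\cot\theta_2\}$. So approximate representations, including polyhedral ones, do not avoid the loss.

(c) The cone $\{(t,z)\in\mathbb R\times\mathbb R^n:\|z\|_r\le t\}$ has $\omega\ge n^{|1/2-1/r|}$ for $1\le r\le\infty$. For $r\ge2$, use the points $(n^{1/r},\pm(1,\dots,1))$, and for $r<2$ pass to the dual cone. Likewise, the points $(1,\pm I)$ give $\omega\ge\sqrt n$ for the spectral and nuclear norm cones of $n\times n$ matrices. Every semidefinite lift of these two cones that satisfies (A1) therefore has $N_{1/2}\ge\sqrt n/2$.

## 5. Concluding remarks

On the projection problem, the direct ALM of [1] has the best trade-off between convergence ratio and subproblem conditioning among all lifts satisfying (A1) and (A2). For a given ratio, the best standard lift multiplies $\chi-1$ by exactly $\omega_\theta^2$. This gives a rigorous reason for treating circular cones directly.

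The results are worst-case statements about linear lifts. The slow runs start from selected points, and we do not claim that a start from zero is always slow. The number $\chi_\tau$ governs the usual bounds for gradient-type inner solvers, but it does not bound the cost of Newton or Krylov solvers from below. We have not treated nonlinear reformulations, or lifts and preconditioners that adapt to the iterates. Proposition 3.3 also raises the question of which other cones admit a standard lift with $\kappa_P\kappa_D$ within a constant factor of $\omega(\mathcal C)$.

## References

[1] Lu Y, Ma HM, Xue DY, Chen JS. Augmented Lagrangian method for nonlinear circular conic programs: a local convergence analysis. Optimization. 2025;74(13):3275–3307.

[2] Zhou JC, Chen JS. Properties of circular cone and spectral factorization associated with circular cone. J Nonlinear Convex Anal. 2013;14(4):807–816.

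[3] Liu YJ, Zhang LW. Convergence of the augmented Lagrangian method for nonlinear optimization problems over second-order cones. J Optim Theory Appl. 2008;139(3):557–575.

[4] Sun D, Sun J, Zhang L. The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming. Math Program. 2008;114(2):349–391.

[5] Kanzow C, Steck D. Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization. Math Program. 2019;177:425–438.

[6] Hang NTV, Mordukhovich BS, Sarabi ME. Augmented Lagrangian method for second-order cone programs under second-order sufficiency. arXiv:2005.04182.

[7] Ding L, Lu H, Yang J. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

[8] Giselsson P, Boyd S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans Automat Control. 2017;62(2):532–544.

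[9] Gouveia J, Parrilo PA, Thomas RR. Lifts of convex sets and cone factorizations. Math Oper Res. 2013;38(2):248–264.

[10] Fawzi H, Gouveia J, Parrilo PA, Saunderson J, Thomas RR. Lifting for simplicity: concise descriptions of convex sets. arXiv:2002.09788.

[11] Coey C, Kapelevich L, Vielma JP. Solving natural conic formulations with Hypatia.jl. arXiv:2005.01136.

[12] Freund RM, Vera JR. Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. Math Program. 1999;86:225–260.

[13] Bondar J, Vavasis S. On the exponential circuit imbalance of the Ben-Tal Nemirovski approximation. arXiv:2608.12550.

[14] Moreau JJ. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. C R Acad Sci Paris. 1962;255:238–240.

[15] Davies EB. The structure and ideal theory of the predual of a Banach lattice. Trans Amer Math Soc. 1968;131:544–555.

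[16] Iusem A, Seeger A. Normality and modulability indices. Part II: convex cones in Hilbert spaces. J Math Anal Appl. 2008;338:392–406.

[17] Rockafellar RT. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math Oper Res. 1976;1(2):97–116.

[18] Bungert L, Burger M. Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions. arXiv:2105.08405.

[19] He B, Yuan X. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J Numer Anal. 2012;50(2):700–709.
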